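# Near-Best Projections onto Spectral Sets: Two Sharp Limits of the Transfer Principle

Claude

*Autonomous unpublished manuscript*

A closed symmetric set $K\subset\mathbb R^n$ is prox-regular exactly when the associated spectral set of real symmetric matrices is, and nearest matrices are found by moving eigenvalues only. We study how far these facts extend to continuous local projections that are optimal up to a factor $L$. For $L<\sqrt2$ both extend, with a new factor independent of $n$. For every $L>\sqrt2$, keeping the eigenvectors can force a factor of order at least $n^{1/4}$. When no factor is prescribed, the existence of such a projection always passes from $K$ to the spectral set, while the converse holds for all $K$ if and only if $n\le5$. For Hermitian matrices the converse holds for every $n$.

*Keywords:* Spectral set, prox-regularity, near-best approximation, Lipschitz retract, flag manifold

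*2020 Mathematics Subject Classification:* Primary 15A18, 49J52; Secondary 41A65, 54C15

## 1. Introduction

Let $\mathbf S^n$ and $\mathbf H^n$ be the spaces of real symmetric and of Hermitian matrices of order $n$, with the Frobenius norm. Let $\lambda(X)$ list the eigenvalues of $X$ in nonincreasing order. A set $K\subset\mathbb R^n$ is *symmetric* if it is stable under permutations of coordinates. Its *spectral set* is $\widehat K=\lambda^{-1}(K)$, taken in $\mathbf S^n$ unless we say otherwise. Our starting point is a result of Daniilidis, Lewis, Malick and Sendov [7, Section 2.2].

**Theorem 1.1 (Prox-regularity preserved).** *Let $K$ be closed and symmetric. Then*
$$d_{\widehat K}=d_K\circ\lambda,\tag{1}$$
*and $\widehat K$ is prox-regular at $\bar X$ if and only if $K$ is prox-regular at $\lambda(\bar X)$. If $p$ is a nearest point of $K$ to $x$ and $U$ is orthogonal, then $U^\top(\operatorname{Diag}p)U$ is a nearest point of $\widehat K$ to $U^\top(\operatorname{Diag}x)U$.*

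Similar transfer principles hold for Clarke regularity [13], smooth manifolds and partial smoothness [6], and regularity along strata [9]. See [11] for recent second-order results.

Prox-regularity of a closed set means that nearest points are locally unique [14]. We relax it by asking only for a continuous choice of nearly nearest points.

**Definition 1.2 (Near-best projections).** Let $C$ be a closed subset of a Euclidean space and $\bar x\in C$. A *retraction near $\bar x$* is a continuous map $r$ from a neighborhood of $\bar x$ into $C$ that fixes the points of $C$ in its domain. It is an *$L$-projection* if
$$\|x-r(x)\|\le L\,d_C(x)$$
throughout its domain. If one exists for some $L\ge1$, then $C$ is an *$\mathcal L$-retract at $\bar x$*. A map $R$ on matrices *keeps eigenvectors* if $R(X)$ commutes with $X$ for every $X$ in its domain.

This is the local form of a notion of Ben-El-Mechaiekh and Kryszewski [3]. Such maps are also studied in approximation theory [1]. A retraction with Lipschitz constant $\kappa$ is locally a $(1+\kappa)$-projection.

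The case $L=1$ is exactly prox-regularity. Indeed, a nearest point $p$ to $x$ is the only nearest point along the segment $(x,p]$, so a continuous choice of nearest points must select $p$ at $x$. Conversely, unique nearest points vary continuously.

Our first result locates the factor at which Theorem 1.1, with its projection formula, stops having a dimension-free extension.

**Theorem 1.3 (The threshold $\sqrt2$).** *Below, $K\subset\mathbb R^n$ is closed and symmetric, $\bar X\in\widehat K$, and maps are taken near $\lambda(\bar X)$ and $\bar X$ respectively.*

*(i) Let $1\le L<\sqrt2$ and $L'>L^2/(2-L^2)$. If one of $K,\widehat K$ has an $L$-projection, then both have $L'$-projections, and the one onto $\widehat K$ can be chosen to keep eigenvectors.*

*(ii) For every $L>\sqrt2$ there is $c>0$ with the following property. For all large $n$ there are $K$ and $\bar X$ such that both sets have $L$-projections, but every $L'$-projection onto $\widehat K$ that keeps eigenvectors has $L'\ge cn^{1/4}$.*

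*(iii) For every $n\ge5$ there are $K$ and $\bar X$ such that both sets have Lipschitz retractions, but no retraction onto $\widehat K$ keeps eigenvectors.*

By (iii), a transfer principle for arbitrary $L$ cannot come from the usual formula. Our second result says exactly when it holds nonetheless.

**Theorem 1.4 (The threshold $n=6$).** *Let $K\subset\mathbb R^n$ be closed and symmetric and let $\bar X\in\widehat K$.*

*(i) If $K$ is an $\mathcal L$-retract at $\lambda(\bar X)$, then $\widehat K$ is an $\mathcal L$-retract at $\bar X$. This holds in $\mathbf S^n$ and in $\mathbf H^n$.*

*(ii) The converse holds in $\mathbf S^n$ for $n\le5$, and in $\mathbf H^n$ for all $n$.*

*(iii) For every $n\ge6$ one can choose $K$ and $\bar X$ so that $\widehat K\subset\mathbf S^n$ has a Lipschitz retraction near $\bar X$, while $K$ has no retraction near $\lambda(\bar X)$.*

We do not claim that the bounds on $L'$, or the value $5$ in Theorem 1.3(iii), are optimal, and we leave the endpoint $L=\sqrt2$ open.

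Several of our tools are classical. Lemma 2.1 combines a fixed-point argument from the theory of Chebyshev sets (see [1]) with a flow of the kind used for distance functions in [5]. Contractible spaces with noncontractible fixed sets, built from joins, are familiar in transformation groups [4]. The statements about permutation groups in Theorem 3.2 and Lemma 3.3 come from M. W. Davis [10, Chapters 8 and 9]. Basu and Riener [2] applied his theory to symmetric semialgebraic sets. Lemma 4.1 is a version with linear bounds of standard facts on local connectivity; compare [8, 15].

Section 2 proves Theorem 1.3 and Theorem 1.4(iii). Section 3 compares the local topology of $K$ and $\widehat K$, and Section 4 completes the proof of Theorem 1.4.

**Notation – Terminology.** We write $\bar B(x,t)$ for a closed ball, $C(x,t)=C\cap\bar B(x,t)$, and $\pi_Q$ for the projection onto a closed convex set $Q$. The map $\lambda$ and the sorting of vectors are nonexpansive.

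Cohomology is Čech cohomology, with integer coefficients unless indicated. The reduced group $\tilde H^{-1}(\emptyset)$ is the coefficient group.

An inclusion $Y\subset Y'$ of compact sets is *$k$-trivial* if every neighborhood $O$ of $Y'$ contains a neighborhood $O'$ of $Y$ such that all maps from the $k$-sphere to $O'$ are null-homotopic in $O$. Maps and homotopies between compact sets extend to small neighborhoods by Tietze's theorem. Hence an inclusion is $k$-trivial if it is null-homotopic, or if it factors up to homotopy through a $k$-trivial inclusion.

## 2. Small factors and examples

### 2.1. Factors below $\sqrt2$

**Lemma 2.1 (Equivariant projections).** *Let a compact group of linear isometries preserve the closed set $C$. Suppose $C$ has an $L$-projection near $\bar x$, with $L<\sqrt2$. Then for every $L'>L^2/(2-L^2)$ it has an equivariant $L'$-projection on an invariant neighborhood of $\bar x$.*

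*Proof.* Let $r$ be the given map. Take $x\notin C$ near $\bar x$ and put $d=d_C(x)$. By Brouwer's theorem, the map
$$y\mapsto x+d\,\frac{x-r(y)}{\|x-r(y)\|}$$
has a fixed point $y=x+du$ in $\bar B(x,d)$, with $\|u\|=1$. Then $\|y-r(y)\|=d+\|x-r(y)\|\ge2d$. For every nearest point $p$ of $C$ to $x$,
$$4d^2/L^2\le d_C(y)^2\le\|y-p\|^2=2d^2+2d\langle u,x-p\rangle .$$
Therefore
$$\langle u,x-p\rangle>d_C(x)/L'\quad\text{for all nearest points }p.\tag{2}$$

By symmetry, such a vector exists at each point of $\Omega\setminus C$, for some invariant open neighborhood $\Omega$ of $\bar x$. Condition (2) is convex in $u$ and, for fixed $u$, open in $x$. A partition of unity, followed by averaging over the group, gives a smooth equivariant field $u$ on $\Omega\setminus C$ satisfying (2) and $\|u\|\le1$.

Along the flow $\phi_s$ of $-u$, the function $d_C$ decreases at rate at least $1/L'$. The maximal trajectory from $x$ thus has duration and length at most $L'd_C(x)$. For $x$ close to the orbit of $\bar x$ it stays in a compact subset of $\Omega$, and so ends at a point $r'(x)\in C$. Set $r'(x)=x$ on $C$.

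The map $r'$ is equivariant and satisfies the required bound, which gives continuity at points of $C$. Continuity at $x\notin C$ follows from
$$\|r'(x')-\phi_s(x')\|\le L'd_C(\phi_s(x')),$$
on taking $s$ close to the final time of $x$ and then $x'$ close to $x$. □

*Proof of Theorem 1.3(i).* Given a permutation-equivariant $L'$-projection $r$ onto $K$, set
$$R\big(U^\top(\operatorname{Diag}x)U\big)=U^\top(\operatorname{Diag}r(x))U .$$
This is well defined, since $r$ is equivariant and hence $r(x)$ has equal coordinates wherever $x$ does. It is continuous by compactness of the orthogonal group, it keeps eigenvectors, and it is an $L'$-projection by (1).

Conversely, an orthogonally equivariant $L'$-projection onto $\widehat K$ preserves the diagonal matrices, because these are the matrices fixed by all diagonal sign changes. By (1) it restricts to an equivariant $L'$-projection onto $K$. Lemma 2.1 now gives the result under either hypothesis. □

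### 2.2. Factors above $\sqrt2$

All our examples are placed near
$$\bar x=(n-k,\dots,2,1,0,\dots,0),\qquad \bar X=\operatorname{Diag}\bar x,$$
where $0$ occurs $k$ times. Identify $(y,B)\in E_k:=\mathbb R^{n-k}\times\mathbf S^k$ with the matrix $\operatorname{Diag}y\oplus B$. Let $E_k^{\rm sc}$ be the subspace on which $B$ is scalar.

Let $C\subset E_k$ be closed, contain $0$, and be invariant under orthogonal conjugation of $B$. Let $C^0\subset\mathbb R^n$ be its diagonal part. We define $K$ as the union of all permutations of $\bar x+C^0(0,1/3)$. Near $\bar x$ this set coincides with $\bar x+C^0$.

**Lemma 2.2 (From a block to the whole space).**

*(a) If $C$ has an $L$-projection, or a Lipschitz retraction, near $0$, then so does $\widehat K$ near $\bar X$.*

*(b) A continuous map that keeps eigenvectors sends $\bar X+E_k^{\rm sc}$ into itself near $\bar X$.*

*Proof.* (a) Let $\xi$ range over the skew matrices whose last $k\times k$ block vanishes, and let $w\in E_k$. By the inverse function theorem, $(\xi,w)\mapsto e^\xi(\bar X+w)e^{-\xi}$ is a diffeomorphism near $(0,0)$. In these coordinates $\widehat K$ is given by $w\in C$. Apply the given retraction to $w$ and keep $\xi$. The displacement has the same norm as that of $w$. For small $w=(y,B)$, (1) gives $d_{\widehat K}(\bar X+w)=d_{C^0}(y,\lambda(B))\ge d_C(w)$, so the factor $L$ is preserved.

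(b) For every orthogonal $U$ of order $k$, a matrix in $\bar X+E_k^{\rm sc}$ is a limit of matrices with simple spectrum that are diagonal in the basis $\mathrm{Id}\oplus U$. Its image is therefore diagonal in all these bases. □

Fix $0<\varepsilon\le1/2$. Take $k$ so large that $b:=(\varepsilon/8)^{1/2}k^{1/4}\ge1$, and put $\alpha=b/\sqrt k$. Then
$$4\alpha(b+1)\le\varepsilon.\tag{3}$$
We work in $\mathbb R^k$ and in $\mathbf S^k$ simultaneously. Let $Q$ be the nonnegative orthant or the positive semidefinite cone. Put $\mathbf 1=(1,\dots,1)$ and $e=(1,0,\dots,0)$, viewed as diagonal matrices in the second case. Define
$$\varphi(p)=\min_{s\le\alpha}\|p-s\mathbf 1\|,\qquad N=\{p\in Q:\varphi(p)\ge1\}.$$
Thus $N$ is the cone with a hole of radius $1$ drilled along its axis, starting from the apex.

The function $\varphi$ is convex and vanishes at $0$, so $\varphi(\theta p)\ge\theta\varphi(p)$ for $\theta\ge1$. For $p\in Q$ the minimizing $s$ lies in $[0,\alpha]$, so $\|p\|\le b+\varphi(p)$. We also have
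$$2e\in N,\qquad \|s\mathbf 1\|\ge b+1\ \text{ whenever } s\mathbf 1\in N.\tag{4}$$

**Proposition 2.3 (The drilled cone).** *The set $N$ has an $L_0$-projection $r$ defined on the whole space, where $L_0=\sqrt{1+(1+2\varepsilon)^2}$. Moreover, $r-\pi_Q$ is bounded.*

*Proof.* For $y\in Q\setminus N$ put $d=d_N(y)$, $\rho=(1+2\varepsilon)d$ and
$$\Phi_y(p)=\varphi(p)^2-\|p-y\|^2 .$$
As a function of $p$, this is a minimum of affine functions with gradients $2(y-s\mathbf 1)$, $s\le\alpha$. It is therefore concave. Since $\langle y,e\rangle\ge0$, it also satisfies
$$\Phi_y(p+\tau e)\ge\Phi_y(p)-2\alpha\tau\qquad(\tau\ge0).\tag{5}$$
Consider the convex set
$$\Gamma(y)=\{p\in Q:\ \|p-y\|<\rho,\ \ \Phi_y(p)+\rho^2>1+4\alpha\rho\}.$$
To see that it is nonempty, let $p^*$ be a nearest point of $N$ to $y$. Then $\varphi(p^*)=1$ and $\|p^*\|\le b+1$. The point $p=\big(1+\frac{\varepsilon d}{b+1}\big)p^*$ satisfies $\|p-y\|\le(1+\varepsilon)d<\rho$. By (3),
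$$\varphi(p)^2\ge1+\frac{2\varepsilon d}{b+1}\ge1+8\alpha d\ge1+4\alpha\rho ,$$
so $p\in\Gamma(y)$.

For fixed $p$, the condition $p\in\Gamma(y)$ is open in $y$. A partition of unity thus gives a continuous selection $p(y)\in\Gamma(y)$. Let $\tau(y)$ be the unique positive solution of $\|p(y)+\tau e-y\|=\rho$. It is continuous and less than $2\rho$. Set $r_0(y)=p(y)+\tau(y)e\in Q$. By (5),
$$\varphi(r_0(y))^2=\Phi_y(r_0(y))+\rho^2>1 .$$
Extended by the identity on $N$, the map $r_0:Q\to N$ is continuous and moves $y$ by $(1+2\varepsilon)d_N(y)$.

Put $r=r_0\circ\pi_Q$. For $y=\pi_Q(x)$, the inclusion $N\subset Q$ gives $d_N(x)^2\ge\|x-y\|^2+d_N(y)^2$. By the Cauchy–Schwarz inequality,
$$\|x-r(x)\|\le\|x-y\|+(1+2\varepsilon)d_N(y)\le L_0\,d_N(x).$$
The last assertion holds because $d_N\le b+1$ on $Q$. □

*Proof of Theorem 1.3(ii).* Choose $\varepsilon$ with $L_0<L$, and let $k=n-1$. Put $N_a=aN$ for $a>0$ and $N_0=Q$. The set $N$ is stable under dilations by factors at least $1$, and contains all points of $Q$ of norm at least $b+1$. Moving points radially therefore shows that the Hausdorff distance between $N_a$ and $N_{a'}$ is at most $(b+1)|a-a'|$.

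Let $C=\{(t,B):B\in N_{t^2}\}\subset E_k$. Send $(t,B)$ to $(t,t^2r(B/t^2))$ if $t\ne0$, and to $(0,\pi_Q(B))$ if $t=0$. By Proposition 2.3 this is a continuous map into $C$, with displacement at most $L_0d_{N_{t^2}}(B)$. If $(t',B')$ is a nearest point of $C$ to $(t,B)$, then
$$d_{N_{t^2}}(B)\le\|B-B'\|+(b+1)|t^2-t'^2|\le\big(1+(b+1)|t+t'|\big)\,d_C(t,B).$$
So the map is an $L$-projection near $0$. The same argument applies to $C^0$. By Lemma 2.2(a), both $K$ and $\widehat K$ have $L$-projections.

Now take an $L'$-projection that keeps eigenvectors. By Lemma 2.2(b) it sends $\bar X+(t,0)$ to some $\bar X+(t',s\mathbf 1)$ with $(t',s\mathbf 1)\in C$. By (4), the displacement is at most $2L't^2$. Hence $t'/t\to1$ as $t\to0$. By (4) again, the displacement is at least $(b+1)t'^2$. Thus $L'\ge(b+1)/2\ge cn^{1/4}$. □

### 2.3. Lipschitz retracts built from joins

A *Lipschitz retract* will mean the image of a Lipschitz retraction defined on the whole space. We record two elementary facts.

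**Lemma 2.4 (Patching).**

*(a) A compact contractible set with a Lipschitz retraction near each of its points is a Lipschitz retract.*

*(b) Let $C_1,C_2$ be Lipschitz retracts containing $p$. Suppose that, for some $c>0$, we have $\|x_1-x_2\|\ge c\max_i\|x_i-p\|$ whenever $x_i\in C_i$. Then $C_1\cup C_2$ is a Lipschitz retract.*

*Proof.* (a) Take finitely many local retractions $r_j$ and Lipschitz cutoffs $\chi_j$ supported in their domains, such that the interiors of the sets $\{\chi_j=1\}$ cover the given set. The composition of the maps $x\mapsto x+\chi_j(x)(r_j(x)-x)$ is a Lipschitz retraction $r$ on a neighborhood of the set.

Using a contraction, extend $r$ from a smaller neighborhood to a continuous map into the set that is constant outside a bounded region. Approximate this map uniformly by a Lipschitz map, leaving it unchanged near the set and near infinity. Then compose with $r$.

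(b) Put $u=d_{C_2}-d_{C_1}$, and let $\psi(x)$ be the projection of $x$ onto $\bar B(p,|u(x)|/c)$. This map is Lipschitz, fixes $C_1\cup C_2$, and equals $p$ where $u=0$. If $r_1,r_2$ are the two retractions, use $r_1\circ\psi$ where $u\ge0$ and $r_2\circ\psi$ where $u\le0$. □

Write $E_k=\mathbb R^m\times\mathbf S_0^k$, where $\mathbb R^m=E_k^{\rm sc}$, $m=n-k+1\ge4$, and $\mathbf S^k_0$ consists of the traceless matrices. Let $M\subset\mathbb R^m$ be a compact connected smooth submanifold with boundary, and fix $a\in M$. For a compact smooth submanifold $V$ of the unit sphere of $\mathbf S^k_0$, put
$$\mathcal J(V)=\{((1-s)y+sa,\ sB):\ y\in M,\ B\in V,\ 0\le s\le1\},$$
and put $\mathcal J(\emptyset)=M$. This set is homeomorphic to the join $M*V$.

Shrink it and translate it along $\mathbb R^m$, in the same way for all $V$, so that it lies in $\bar B(0,1/2)$ and a point of $M$ with least second coordinate becomes $p=he_2$, with $h>0$. Keeping the name $\mathcal J(V)$, define
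$$Y=[-e_1,e_1]\cup[0,p]\cup\mathcal J(V),\qquad C(V)=\mathbb Re_1\cup\bigcup_{j\ge1}\big(2^{-j}e_1+2^{-j-2}Y\big).$$

**Proposition 2.5 (Chains of joins).** *If $M*V$ is contractible, then $C(V)$ is a Lipschitz retract. Otherwise $C(V)$ has no retraction near $0$, in any linear subspace containing it.*

*Proof.* A retraction near $0$ would make the small copies of $\mathcal J(V)$ contractible in $C(V)$. Each copy is a retract of $C(V)$, by collapsing the rest to the attaching point. This proves the second assertion.

For the first, we check that $\mathcal J(V)$ has local Lipschitz retractions, using the coordinates before rescaling.

- Where $\|B\|<1$, the locally bi-Lipschitz change of variables $(y,B)\mapsto\big(\frac{y-\|B\|a}{1-\|B\|},B\big)$ identifies it locally with $M\times\mathbb R_+V$.
- Where $B\ne0$, the diffeomorphism $(y,B)\mapsto(y-\|B\|a,\,1-\|B\|,\,B/\|B\|)$ identifies it locally with $\mathbb R_+(M\times\{1\})\times V$.

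A compact smooth submanifold, with or without boundary, has a Lipschitz neighborhood retraction $r$. If it lies in a unit sphere, its cone has the Lipschitz retraction $x\mapsto\|x\|\chi(x/\|x\|)\,r(x/\|x\|)$, with $\chi$ a cutoff. This covers all the factors above.

By Lemma 2.4(a), $\mathcal J(V)$ is a Lipschitz retract. After repositioning it lies in $\{y_2\ge h\}$, so Lemma 2.4(b) applies at $0$ and then at $p$. We obtain a Lipschitz retraction $r_Y$ onto $Y$.

Let $\pi$ be the projection onto $\mathbb Re_1$. Let $\chi$ be a cutoff equal to $1$ on $\bar B(0,1/2)$ and to $0$ on the unit sphere. The map $x\mapsto r_Y\big(\pi x+\chi(x)(x-\pi x)\big)$ retracts the unit ball onto $Y$ and equals $\pi$ on its boundary. Use rescaled copies of this map in the disjoint balls $\bar B(2^{-j}e_1,2^{-j-2})$, and use $\pi$ elsewhere. The copies share one Lipschitz constant, so the result is a Lipschitz retraction onto $C(V)$. □

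Now let $V$ consist of the normalized matrices $vv^\top-\mathrm{Id}/k$, with $\|v\|=1$. It is a conjugation-invariant copy of $\mathbb{RP}^{k-1}$, and its diagonal part $V^0$ has $k$ points. For $C=C(V)$ we have
$$C^0=C(V^0),\qquad C\cap E_k^{\rm sc}=C(\emptyset).$$
By Zeeman [16], the lens space $L(3,1)$ and the Poincaré homology sphere, each with an open ball removed, embed smoothly in $\mathbb R^4$. They are the fibers of the 2-twist and 5-twist spun trefoils. The joins with $V$ and $V^0$ are simply connected finite complexes, so they are contractible exactly when they are acyclic.

*Proof of Theorem 1.3(iii).* Take $k=2$, so that $m=n-1\ge4$. Let $M$ be the punctured Poincaré sphere, which is acyclic but not simply connected. Both $M*V$ and $M*V^0$ are contractible. By Proposition 2.5 and Lemma 2.2(a), $K$ and $\widehat K$ have Lipschitz retractions. By Lemma 2.2(b), a retraction keeping eigenvectors would restrict to a retraction onto $C(\emptyset)$ near $0$. Proposition 2.5 excludes this. □

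*Proof of Theorem 1.4(iii).* Take $k=3$, so that $m=n-2\ge4$. Let $M$ be the punctured $L(3,1)$. Its reduced homology is $\mathbb Z/3$, in degree one, and that of $\mathbb{RP}^2$ is $\mathbb Z/2$, in degree one. The tensor and torsion products of these groups vanish, so $M*V$ is acyclic by the Künneth formula. On the other hand, $H_2(M*V^0)=(\mathbb Z/3)^2$. Apply Proposition 2.5 and Lemma 2.2(a). □

## 3. Properties of faces

In this section matrices are real symmetric or Hermitian. For a nonincreasing vector $z$, put $Z=\operatorname{Diag}z$ and $I=I(z)=\{i:z_i=z_{i+1}\}$. Let $\gamma(z)$ be the least positive difference of two coordinates, or $+\infty$ if there is none.

Let $W$ be the group of permutations fixing $z$. It is generated by the transpositions $s_i=(i,i+1)$, $i\in I$. Let $G$ be the group of orthogonal, respectively unitary, matrices commuting with $Z$.

For a nonempty compact subset $P$ of $D=\{x:x_i\ge x_{i+1}\text{ for }i\in I\}$, let $WP$ be the union of its $W$-translates and let $GP=\{U(\operatorname{Diag}x)U^*:U\in G,\ x\in P\}$. For $J\subset I$, set
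$$P_J=\{x\in P:x_i=x_{i+1}\text{ for all }i\in J\},\qquad P^J=\bigcup_{i\in J}P_{\{i\}}.$$
We call the sets $P_J$ *faces*. Put $h_\emptyset=\tilde H^*(P)$, and $h_J=H^*(P,P^J)$ for $J\neq\emptyset$.

A pair $(z,t)$ is *admissible* if $0<2t<\gamma(z)$ and $K(z,t)\ne\emptyset$. We then write $P(z,t)$ for the set of nonincreasing vectors in $K(z,t)$, so that $K(z,t)=WP(z,t)$.

**Lemma 3.1 (Reduction to blocks).** *If $(z,t)$ is admissible, there is a retraction of $\widehat K(Z,t)$ onto $GP(z,t)$ that is homotopic to the inclusion within $\widehat K(Z,3t)$.*

*Proof.* On $\bar B(Z,t)$ the eigenvalues stay in separate clusters around the distinct coordinates of $z$, and the total eigenspaces of the clusters vary continuously. The ball is contractible, so these spaces have continuous orthonormal frames. Collect them in a matrix $U_0(X)$.

Let $X^\flat$ be the block-diagonal part of $X$. Then $U_0(X^\flat)\in G$. So $U(X)=U_0(X)U_0(X^\flat)^*$ is another such frame, equal to the identity on block-diagonal matrices. The map $\varrho(X)=U(X)^*XU(X)$ satisfies $\|\varrho(X)-Z\|=\|\lambda(X)-z\|\le t$, and it gives the required retraction.

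Put $X_s=Z+s(X-Z)$ and $U_s=U(X_s)$. The path $U_s\varrho(X)U_s^*$ joins $\varrho(X)$ to $X$ with constant spectrum, and
$$\|U_s\varrho(X)U_s^*-Z\|\le\|\varrho(X)-Z\|+\|Z-\varrho(X_s)\|+\|X_s-Z\|\le3t.\qquad\square$$

Let $\ell(w)$ be the length of $w\in W$, and put $J(w)=\{i\in I:\ell(ws_i)<\ell(w)\}$. Every subset of $I$ occurs as some $J(w)$. For $T\subset I$, let $G_T\subset G$ be the stabilizer of $\operatorname{Diag}x$, where $x\in D$ and $\{i\in I:x_i=x_{i+1}\}=T$. We use the following classical facts about the flag manifold $F=G/G_\emptyset$ (see [12] for the cell decompositions).

- $F$ is a closed connected orientable manifold. It is a CW complex with one Schubert cell $C_w$ for each $w\in W$, of dimension $\ell(w)$ in the real case and $2\ell(w)$ in the complex case.
- The cellular boundary $\partial_F$ vanishes in the complex case, and vanishes modulo $2$ in the real case.
- The projection $F\to G/G_T$ maps the cells with $J(w)\cap T=\emptyset$ homeomorphically onto the distinct cells of $G/G_T$. It maps every other cell onto a cell of smaller dimension.

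**Theorem 3.2 (Cohomology from faces).** *The following hold naturally with respect to inclusions of $P$, up to shifts of degree.*

*(a) $\tilde H^*(WP)\cong\bigoplus_{w\in W}h_{J(w)}$.*

*(b) $\tilde H^*(GP)\cong\bigoplus_{w\in W}h_{J(w)}$ in the Hermitian case, and also in the real case with coefficients $\mathbb Z/2$.*

*(c) In the real case with integer coefficients, $\tilde H^*(GP)$ is obtained from the groups $h_{J(w)}$ by finitely many long exact sequences, and it has $h_I$ as a direct summand.*

*Proof.* Suppose first that $P$ is a triangulated polyhedron. Its faces are then subcomplexes. For a simplex $\sigma$, let $T(\sigma)$ be the set of $i\in I$ with $\sigma\subset P_{\{i\}}$. The chain complex $C_*(P,P^{J(w)})$ has as basis the simplices with $J(w)\cap T(\sigma)=\emptyset$.

(a) This is Davis's formula, and we recall the map. The simplices of $WP$ are the $w\sigma$ with $J(w)\cap T(\sigma)=\emptyset$, each listed once. Send $\sigma$ to $\sum_u\operatorname{sgn}(u)\,wu\sigma$, where $u$ ranges over the group generated by the $s_i$, $i\in J(w)$. This chain map vanishes on $P^{J(w)}$. The sum of these maps over $w$ is unitriangular with respect to length, hence an isomorphism.

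(b), (c) Consider the surjection $q:F\times P\to GP$ given by conjugation. Its image over the interior $\sigma^\circ$ of a simplex is $G/G_{T(\sigma)}\times\sigma^\circ$. So $GP$ is a CW complex with cells $q(C_w\times\sigma^\circ)$, $J(w)\cap T(\sigma)=\emptyset$, and $q$ lowers the dimension of all other product cells. Hence
$$C_*(GP)=\bigoplus_{w\in W}[C_w]\otimes C_*(P,P^{J(w)}),$$
with boundary induced by $\partial_F\otimes1\pm1\otimes\partial_P$.

When $\partial_F=0$ this is a direct sum of complexes, which gives (b). In general, filtering by $\ell(w)$ gives the exact sequences in (c). The longest element $w_0$ has $J(w_0)=I$. Its cell is the only top-dimensional one, and is a cycle by orientability. Thus its term and the sum of the other terms are complementary subcomplexes.

These constructions commute with subdivision and inclusion. For compact $P$, pass to the direct limit over the compact polyhedra in $D$ containing $P$. □

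**Lemma 3.3 (Loops).** *Let $P\subset P'\subset P''$ be compact subsets of $D$. Suppose that $P_I\neq\emptyset$, that each $P_J$ lies in one component of $P'_J$, and that $P'$ is contractible in $P''$. Then $WP\subset WP''$ and $GP\subset GP''$ are $1$-trivial.*

*Proof.* Replace $P''$, $P'$ and $P$, in that order, by small nested polyhedral neighborhoods in $D$. We can arrange that loops in $P'$ contract in $P''$, and that each $P_J$ lies in one path component of $P'_J$. It suffices to contract the edge loops of $WP$ in $WP''$, and those of $GP$ in $GP''$. Fix $o\in P_I$, and join it to each vertex $v$ of $P$ by a path $\omega_v$ in $P'_{T(v)}$.

The stabilizer of $v$ in $W$ fixes $\omega_v$, so the path $w\omega_v$ depends only on $wv$. Inserting these paths splits an edge loop of $WP$ into $W$-translates of loops in $P'$. Each of these contracts in $WP''$.

The $1$-skeleton of $GP$ consists of that of $P$ and, in the real case, of loops contained in the orbits $q(F\times\{v\})$. Such a loop contracts as $v$ slides along $\omega_v$, because $q(F\times\{o\})$ is a point. After removing these loops we are left with a loop in $P$, which contracts in $P''$. □

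We need a way to express that cohomology dies after a bounded enlargement of the radius. Fix a nonincreasing $\bar x\in K$. Consider groups $h(z,t)$ indexed by the admissible pairs with a given $I(z)=I$, together with restriction maps from larger to smaller radii. Call this family *negligible* if there are $A\ge1$ and $\delta>0$ such that
$$h(z,At)\longrightarrow h(z,t)\quad\text{is zero}$$
whenever both pairs are admissible, $\|z-\bar x\|<\delta$ and $t<\delta$.

In a natural exact sequence $h'\to h\to h''$, if the outer terms are negligible then so is $h$: multiply the two constants. A family of compact sets is called negligible if its reduced cohomology is. There are finitely many $I$ and $J$, so constants can be chosen common to all of them. From now on $P=P(z,t)$.

**Lemma 3.4 (Faces and their unions).** *With coefficients $\mathbb Z$ or $\mathbb Z/2$, all the $h_J$ are negligible if and only if all the $P_J$ are negligible.*

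*Proof.* We first prove the following statement for families of compact sets $Y_1,\dots,Y_m$.

(∗) *If the intersections of all proper nonempty subcollections are negligible, then $\bigcup Y_i$ is negligible if and only if $\bigcap Y_i$ is.*

This is trivial for $m=1$. For $m\ge2$, the family $Y_m$ is negligible, and so is $Y_1\cup\dots\cup Y_{m-1}$ by induction. By the Mayer–Vietoris sequence, the whole union is negligible exactly when $\bigcup_{i<m}(Y_i\cap Y_m)$ is. Applying the induction hypothesis once more proves (∗).

Both conditions of the lemma include the negligibility of $P$. Given this, for $J\neq\emptyset$ the family $h_J$ is negligible exactly when $P^J$ is. Now use (∗) and induction on $|J|$. □

**Lemma 3.5 (Faces in dimension three).** *Suppose that, for all $I$, all faces are negligible with coefficients $\mathbb Z/2$. If $n-|J|\le3$, then $P_J$ is negligible with integer coefficients.*

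*Proof.* Let $S$ be the set of nonincreasing $x\in K$ with $x_i=x_{i+1}$ for $i\in J$. These equations define a subspace of dimension at most three, which contains $z$. We regard it as lying in $\mathbb R^3$, and write $S_t=S(z,t)=P_J(z,t)$.

By Alexander duality, a compact subset of $\mathbb R^3$ has no cohomology above degree two, and its $H^2$ is free on the bounded components of its complement. Excision gives
$$H^*(S_{At},S_t)\cong\tilde H^*\big(S_{At}\cup\bar B(z,t)\big),\tag{6}$$
with the ball taken in $\mathbb R^3$. Let $A$ be the constant of the hypothesis.

*Degrees $-1$ and $0$.* Vanishing of the restriction means that $S_{At}$ is nonempty and that $S_t$ lies in one of its components. This does not depend on the coefficients. Applied with centers in $S$ and arbitrarily small radii, it also shows that $S$ is locally connected near $\bar x$. Being locally compact, $S$ is locally path connected there.

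*Degree $2$.* By (6), the restriction onto $H^2(S_t;\mathbb Z/2)$ is surjective. It is also zero, so the complement of $S_t$ has no bounded component. Thus $H^2(S_t)=0$.

*Degree $1$.* Let $\Gamma$ be the image of $H^1(S_{At})$ in $H^1(S_t)$. Its elements vanish modulo $2$, so $\Gamma\subset2H^1(S_t)$. By (6), the quotient $H^1(S_t)/\Gamma$ embeds in a free abelian group. Hence $\Gamma=2\Gamma$.

Represent an element of $\Gamma$ by a map from $S_t$ to the circle. Its winding number on any loop is divisible by all powers of $2$, so it is zero. The map therefore lifts to $\mathbb R$ on the locally path connected set $\{x\in S:\|x-z\|<t\}$. The element thus vanishes on $S_{t/2}$, and the constant $2A$ works. □

## 4. Spectral sets that are $\mathcal L$-retracts

It remains to turn topological information into a projection.

**Lemma 4.1 (Recognizing $\mathcal L$-retracts).** *Let $C$ be a closed subset of a Euclidean space and $\bar x\in C$. The following are equivalent.*

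*(a) $C$ is an $\mathcal L$-retract at $\bar x$.*

*(b) For some $A\geq 1$, the set $C(x,t)$ is contractible in $C(x,At)$.*

*(c) For some $A\geq 1$, the inclusion $C(x,t)\subset C(x,At)$ is $1$-trivial and induces zero on $\tilde H^*$.*

*In (b) and (c) the condition is required for all $x$ near $\bar x$ and all small $t>0$ with $C(x,t)\ne\emptyset$.*

*Proof.* If $r$ is an $L$-projection, the homotopy $(y,s)\mapsto r(x+s(y-x))$ gives (b) with $A=1+L$. Clearly (b) implies (c). Assume (c).

**Claim.** For each $k$, the inclusions in (c) are $k$-trivial, after increasing $A$ and restricting $x$ and $t$.

*Proof of the Claim.* The case $k=0$ follows from the condition on $\tilde H^0$, and $k=1$ is assumed. Let $k\ge2$ and argue by induction.

Enlarge the radius twice, and take any compact polyhedral neighborhood $N''$ of the largest set. By finite generation and continuity of Čech cohomology, the other two sets have polyhedral neighborhoods $N\subset N'\subset N''$ such that both restriction maps vanish. By universal coefficients, $H_k(N)$ maps into the torsion of $H_k(N')$, and that torsion maps to zero in $H_k(N'')$.

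Enlarge $k$ more times and use the induction hypothesis. Inside any neighborhood $O_k$ of the final set we then find open sets $O\subset O_0\subset\dots\subset O_k$ with $C(x,t)\subset O$, such that $H_k(O)\to H_k(O_0)$ is zero and $j$-spheres in $O_j$ contract in $O_{j+1}$ for $j<k$.

A map from the $k$-sphere to $O$ extends, with values in $O_0$, to a finite complex in which the sphere is a boundary. Extend it further, cell by cell and with values in $O_k$, over the cone on the $(k-1)$-skeleton of that complex. The enlarged complex is $(k-1)$-connected, so the sphere contracts in it by the Hurewicz theorem. The claim follows.

Choose one $A$ for all $k$ below the ambient dimension. Triangulate the complement of $C$ locally finitely, so that each simplex satisfies $\operatorname{diam}\sigma\le t_\sigma:=\operatorname{dist}(\sigma,C)$. Keep only the simplices meeting a small ball around $\bar x$, and their faces. Let $x_\sigma\in C$ be nearest to $\sigma$. If $\tau$ is a face of $\sigma$, then $t_\tau\le2t_\sigma$ and $\|x_\tau-x_\sigma\|\le4t_\sigma$.

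Put $a_0=1$ and $a_k=A(2a_{k-1}+4)$. For $\dim\sigma=k$ let $Y_\sigma=C(x_\sigma,a_kt_\sigma)$. When $k\geq 1$, the union of the $Y_\tau$ over the proper faces of $\sigma$ includes $(k-1)$-trivially into $Y_\sigma$.

Each simplex is a face of finitely many others. By downward induction on dimension, we can therefore choose open sets $O_\sigma\supset Y_\sigma$, within distance $t_\sigma/2$ of $Y_\sigma$, such that $(k-1)$-spheres in the union of the $O_\tau$ over the proper faces contract in $O_\sigma$. By upward induction, we then obtain a continuous map $g$ with $g(\sigma)\subset O_\sigma$. Extend it by the identity on $C$. For some constant $L_0$,
$$\|g(x)-x\|\le L_0\,d_C(x),\qquad d_C(g(x))\le\tfrac12 d_C(x).$$
In particular $g$ is continuous near $\bar x$. On a smaller ball its iterates are defined and converge uniformly to a $2L_0$-projection. □

The next theorem contains parts (i) and (ii) of Theorem 1.4.

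**Theorem 4.2 (Transfer of $\mathcal L$-retracts).** *Let $K\subset\mathbb R^n$ be closed and symmetric. Let $\widehat K$ be its spectral set in $\mathbf S^n$ or $\mathbf H^n$, let $\bar X\in\widehat K$, and put $\bar x=\lambda(\bar X)$. If $K$ is an $\mathcal L$-retract at $\bar x$, then $\widehat K$ is an $\mathcal L$-retract at $\bar X$. The converse holds in $\mathbf H^n$, and in $\mathbf S^n$ for $n\le5$.*

*Proof.* We may assume $\bar X=\operatorname{Diag}\bar x$. Sorting retracts $K(z,t)$ onto $P(z,t)$, and $\lambda$ does the same for $\widehat K(Z,t)$. So if either set is an $\mathcal L$-retract, Lemma 4.1 gives $A$ such that
$$P(z,t)\text{ is contractible in }P(z,At)\tag{7}$$
for admissible pairs with $z$ near $\bar x$ and $t$ small. We show that each hypothesis makes all faces negligible. We then show that this, together with (7), makes both sets $\mathcal L$-retracts.

*Step 1: From $K$ to the faces.* If $K$ is an $\mathcal L$-retract, then $WP$ is negligible by Lemma 4.1. By Theorem 3.2(a) and Lemma 3.4, all faces are negligible.

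*Step 2: From $\widehat K$ to the faces.* If $\widehat K$ is an $\mathcal L$-retract, Lemmas 4.1 and 3.1 show that $GP(z,t)$ is contractible in $GP(z,At)$ for some $A$. So $GP$ is negligible with any coefficients. In the Hermitian case, Theorem 3.2(b) and Lemma 3.4 finish this step.

In the real case they show that all faces are negligible with coefficients $\mathbb Z/2$. Assume $n\le5$. By Lemma 3.5, the faces with $|J|\ge2$ are negligible with integer coefficients. So is $P$, by (7). Only the faces $P_{\{i\}}$, $i\in I$, remain.

By Theorem 3.2(c), $h_I$ is negligible, and hence so is $P^I$. This settles the case $|I|=1$. If $|I|\ge2$, use the exact sequence
$$\tilde H^*(P^I)\longrightarrow\tilde H^*(P_{\{i\}})\oplus\tilde H^*(P^{I\setminus\{i\}})\longrightarrow\tilde H^*\Big(\bigcup_{j\in I\setminus\{i\}}P_{\{i,j\}}\Big).$$
Its last term is negligible by (∗). Thus $P_{\{i\}}$ is negligible.

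*Step 3: From the faces to both sets.* Suppose that (7) holds and that all faces are negligible. By Lemma 3.4 and Theorem 3.2, $WP$ and $GP$ are negligible.

One enlargement of the radius makes $P_I$ nonempty. A second places each face in one component of the enlarged face, and a third provides the contraction (7). So Lemma 3.3 applies. Using also Lemma 3.1, we obtain a constant $A$ such that
$$K(z,s)\subset K(z,3As),\qquad\widehat K(Z,s)\subset\widehat K(Z,3As)\tag{8}$$
are $1$-trivial and induce zero on $\tilde H^*$. This holds whenever $(z,s)$ and $(z,As)$ are admissible, $z$ is near $\bar x$ and $s$ is small.

Finally we remove the restriction on the gaps. Let $x$ be nonincreasing and near $\bar x$, and let $t$ be small with $K(x,t)\neq\emptyset$. By (1), this last condition is equivalent to $\widehat K(\operatorname{Diag}x,t)\ne\emptyset$.

Start with $(z,s)=(x,t)$. While $\gamma(z)\le2As$, take two closest distinct coordinate values, replace each occurrence of the lower one by the upper one, and multiply $s$ by $1+2A\sqrt n$. Each new ball $\bar B(z,s)$ contains the previous one. After at most $n-1$ steps, both $(z,s)$ and $(z,As)$ are admissible, and $s\le(1+2A\sqrt n)^{n-1}t$.

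The inclusion $K(x,t)\subset K(x,4As)$ factors through the first inclusion in (8). Its analogue for $\widehat K$, centered at $\operatorname{Diag}x$, factors through the second. Every center near $\bar x$ or $\bar X$ can be brought to this form by a permutation or a conjugation, without increasing its distance to $\bar x$ or $\bar X$. Both sets therefore satisfy Lemma 4.1(c), and both are $\mathcal L$-retracts. □
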